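\documentclass[12pt,reqno]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\title[Time-indexed bounds for scheduling with conflicts]{Time-indexed bounds for the total completion time on identical machines with conflicts:\\ tight gaps under local cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how far local cutting planes can strengthen the time-indexed formulation for minimizing the total completion time on $m$ identical machines with a conflict graph. The linear relaxation of this formulation has worst-case integrality gap $m$. We add to it every valid inequality whose variables are covered by at most $r$ time periods, and prove that the gap becomes $\Theta(1+\log m/\log(r+1))$. As $m$ grows, the gap is $(4+o(1))\ln m$ for $r=1$, and it tends to $4k$ when $k$ is a fixed positive integer, $r^{k-1}=o(m)$ and $m=o(r^k)$. Our lower bounds on the gap also hold for branch-and-cut trees with up to $2^{cn}$ leaves, where $n$ is the number of jobs and $c>0$ does not depend on $n$. These trees may branch on the starting times of any two jobs, and their cuts may involve $r$ periods together with all variables of $cn$ jobs. The same instances show that allowing preemption at arbitrary times can divide the optimal total completion time by $(4+o(1))\ln m$, which is best possible.
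\end{abstract}

\maketitle

\section{Introduction}

A set $J$ of $n$ jobs has to be processed without preemption on $m$ identical machines. Job $j$ has a positive integer processing time $p_j$. A graph $G$ on the jobs, the conflict graph, lists the pairs of jobs that may not run at the same time. Two jobs that are not in conflict are called compatible, and they are adjacent in the agreement graph $\overline G$. We seek a schedule that minimizes the sum of the completion times $C_j$, and we write $\OPT$ for this minimum. This is the problem $Pm\,|\,\mathrm{ConfG}=(V,E)\,|\sum C_j$ of Tellache, Aoudia and Boudhar~\cite{TAB}.

These authors proved that the problem is strongly NP-hard on two machines, and they compared three mixed-integer formulations experimentally. The time-indexed one, called F1, had the strongest linear relaxation, but large gaps remained on dense conflict graphs. Their suggestions for further work include better lower bounds, a shorter time horizon, and branch-and-cut. A natural way to pursue these is to add cuts to F1. The conflict constraints of a single time period can be replaced by clique or odd-cycle inequalities, or by any other inequalities for independent sets, and further cuts can link several periods. We ask how much this can achieve in the worst case.

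Scheduling with conflicts was first studied for the makespan. Baker and Coffman~\cite{BC} treated unit-time jobs, and Even et al.~\cite{EHKR} gave exact algorithms, approximation algorithms and hardness results for short jobs on two machines. With an unlimited number of machines, minimizing the total completion time is the non-preemptive sum multicoloring problem of Bar-Noy et al.~\cite{SMC}. Their approximation algorithm for perfect graphs loses a logarithmic factor, and we refer to Lindermayr, Liu and Megow~\cite{LLM} for recent results on other graph classes. For unit-time jobs, repeatedly scheduling a largest independent set is a $4$-approximation~\cite{BBHST}, and this analysis is tight~\cite{BHK}. Feige, Lov\'asz and Tetali~\cite{FLT} gave a short proof of the factor $4$ for min sum set cover, together with a matching hardness result. Munagala et al.~\cite{MBMW} extended the greedy bound to sets with costs. Bansal et al.~\cite{BBFT} used the instances of~\cite{FLT} to obtain a gap of $4$ between preemptive and non-preemptive solutions in generalized min sum set cover.

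Valid inequalities for time-indexed formulations were developed for one machine by Sousa and Wolsey~\cite{SW} and by van den Akker, van Hoesel and Savelsbergh~\cite{AHS}. Without conflicts, the linear relaxation is already within a factor $3/2$ of the optimum, even with weights and on unrelated machines~\cite{Li}. In project scheduling, Mingozzi et al.~\cite{MMRB} convexified the constraints of each period by introducing variables for the sets of activities that can run together, and Kolter, Grunow and Kolisch~\cite{KGK} compared the bounds of several Dantzig--Wolfe decompositions. Dey, Molinaro and Wang~\cite{DMW} analyzed cuts with restricted support for general integer programs. Exponential lower bounds on the size of branch-and-bound trees are known for various other problems, see for example~\cite{Chv,DDM}. We are not aware of a worst-case analysis of F1, with or without cuts.

In this paper, we add to the linear relaxation of F1 \emph{all} valid inequalities whose variables are covered by at most $r$ periods, which need not be consecutive. We determine the order of the resulting worst-case integrality gap for all $m$ and $r$, and its leading constant in the ranges listed in Table~\ref{tab:results}. In particular, the gap is bounded by a constant only if the cuts span $m^{\Omega(1)}$ periods. For $r=\lceil m^{\alpha}\rceil$, it is asymptotically a step function of $\alpha$. Our lower bounds on the gap persist under $2^{\Omega(n)}$ branchings on the starting times of one or two jobs, even if each cut may also involve $\Omega(n)$ arbitrary jobs. The constants in $\Omega(n)$ depend on $m$, $r$ and the desired accuracy. The gaps of the last four rows of the table also persist for every valid choice of the time horizon.

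\begin{table}[ht]
\centering\small
\caption{Worst-case ratio of $\OPT$ to the linear relaxation of F1 with additional cuts. The terms $o(1)$ refer to $m\to\infty$, with $\alpha>0$ fixed.}\label{tab:results}
\begin{tabular}{ll}
\toprule
Cuts added & Integrality gap\\
\midrule
none & $m$\\
clique inequalities in each period & at least $m/2$\\
all $1$-period cuts & $(4+o(1))\ln m$\\
all $r$-period cuts, $r\to\infty$ and $r=m^{o(1)}$ & $(4+o(1))\ln m/\ln r$\\
all $r$-period cuts, $r=\lceil m^\alpha\rceil$ and $1/\alpha\notin\mathbb N$ & $4\lceil 1/\alpha\rceil+o(1)$\\
all $r$-period cuts, any $m$ and $r$ & $\Theta(1+\log m/\log(r+1))$\\
\bottomrule
\end{tabular}
\end{table}

The constant $4$ comes from~\cite{FLT}: we use their area argument for the upper bounds, and their combination of components with weights $1/h^2$ for the lower bounds. The new part is the dependence on $m$ and $r$. We arrange the jobs in $r$-ary trees whose processing times grow from one level to the next by a factor larger than $r$. A tree has enough short jobs to keep all its levels busy in any $r$ prescribed periods, but not enough to keep them busy while its long jobs run. A local cut therefore sees all levels working at once, whereas a schedule can do little better than one level at a time.

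The paper is organized as follows. Section~\ref{sec:form} recalls the formulation and defines the cuts. Section~\ref{sec:upper} bounds the gap from above, and Section~\ref{sec:lower} constructs the instances with a large gap. Section~\ref{sec:tight} combines the two and treats preemption.

\section{Mathematical formulation and local cuts}\label{sec:form}

\subsection{Time-indexed formulation}
For an integer $t\ge0$, \emph{period} $t$ is the interval $[t,t+1)$. A schedule gives each job an integer starting time $s_j\ge 0$ so that, in every period, at most $m$ jobs are processed and these jobs are pairwise compatible. Requiring integer starting times does not change $\OPT$. As in the experiments of~\cite{TAB}, we take the horizon $T=\sum_j p_j$. Other horizons are discussed in Remark~\ref{rem:horizon}.

For $0\le s\le T-p_j$, the variable $x_{js}$ indicates that job $j$ starts at time $s$. We call it \emph{active} in period $t$ if $s\le t<s+p_j$, and we abbreviate by $y_{jt}$ the sum of the variables of job $j$ that are active in period $t$. The formulation reads
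\begin{subequations}
\begin{align}
(\mathrm{F1})\quad \min\quad &\sum_{j\in J}\sum_{s}(s+p_j)\,x_{js} \label{F:obj}\\
\text{s.t.}\quad &\sum_s x_{js}=1, && j\in J, \label{F:ass}\\
&\sum_{j\in J}y_{jt}\le m, && 0\le t<T, \label{F:cap}\\
&y_{jt}+y_{kt}\le 1, && j,k\text{ in conflict},\ 0\le t<T, \label{F:conf}\\
&x_{js}\in\{0,1\}, && j\in J,\ 0\le s\le T-p_j.
\end{align}
\end{subequations}
We identify its solutions with the schedules that end by time $T$. Following~\cite{TAB}, $LB_5$ denotes the value of its linear relaxation. We first record the gap of this bound, by standard arguments.

\begin{proposition}\label{prop:lp}
For every $m$, the supremum of $\OPT/LB_5$ over all instances is $m$. It is at least $m/2$ if we add $\sum_{j\in Y}y_{jt}\le1$ for all cliques $Y$ of $G$ and all $t$.
\end{proposition}

\begin{proof}
Number the jobs so that $p_1\le\dots\le p_n$, and let $P_k=p_1+\dots+p_k$. Using one machine gives $\OPT\le\sum_kP_k$. For a fractional solution $x$, let $\mu_j=\sum_s(s+p_j/2)x_{js}$. Since $p_j\mu_j=\sum_t(t+1/2)y_{jt}$, constraints~\eqref{F:cap} give $\sum_{j\le k}p_j\mu_j\ge P_k^2/(2m)$. Multiply by $1/p_k-1/p_{k+1}$, where $1/p_{n+1}=0$, and sum over $k$. This yields $\sum_j\mu_j\ge\sum_k(P_k-p_k/2)/m$. Hence~\eqref{F:obj} is at least $\sum_kP_k/m\ge \OPT/m$.

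Now take $n$ unit-time jobs, where $n$ is a large multiple of $m$, and set $x_{js}=m/n$ for $s<n/m$. This solution has value $n(n/m+1)/2$. If $G$ is complete, then $\OPT=n(n+1)/2$. If $\overline G$ is triangle-free with independence number $o(n)$, which is possible by~\cite{Erd}, then $x$ satisfies the clique inequalities and $\OPT\ge n^2/4$.
\end{proof}

\subsection{Local cuts and branch-and-cut trees}
For a set $\Pi$ of periods and a set $Q$ of jobs, let $\cV(\Pi,Q)$ consist of the variables that are active in some period of $\Pi$ and of all variables of the jobs in $Q$. A linear inequality is \emph{$(r,q)$-local} if it uses only variables of $\cV(\Pi,Q)$, for some $\Pi$ and $Q$ with $|\Pi|\le r$ and $|Q|\le q$. Its coefficients are arbitrary.

An \emph{$r$-period cut} is an $(r,0)$-local inequality that holds for all solutions of F1. For example, \eqref{F:cap}, \eqref{F:conf} and the clique inequalities are $1$-period cuts. We denote by $LB^{(r)}$ the value of the linear relaxation of F1 with all $r$-period cuts, and we define
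\[
\gamma(m,r)=\sup\ \OPT/LB^{(r)},
\]
where the supremum is over all instances with $m$ machines.

A \emph{branch-and-cut tree with $(r,q)$-local cuts}, where $q\ge2$, is a binary tree of subproblems. Each subproblem is a set of schedules, and the root contains all solutions of F1. A branching divides a subproblem into two parts according to any condition on the starting times of at most two jobs. This covers branching on a variable, on a time window, and on the order of two jobs. The \emph{bound} of a subproblem is the minimum of~\eqref{F:obj} subject to all $(r,q)$-local inequalities that hold for all its schedules, and it is infinite if the subproblem is empty. These inequalities include the linear constraints of F1 and the branching constraints. The bound of the tree is the smallest bound of a leaf, counting pruned leaves.

\section{Upper bounds on the integrality gap}\label{sec:upper}

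For a nonempty set $R$ of jobs, define its \emph{density}
\[
d(R)=\max_{\emptyset\ne S\subseteq R}\ \frac{|S|}{C^*_{\max}(S)},
\]
where $C^*_{\max}(S)$ is the minimum makespan of the jobs of $S$ alone. Thus no schedule processes more than $d(R)\,t$ jobs of $R$ entirely within an interval of length $t$. The next lemma is the area argument of~\cite{FLT}, in the form that we need.

\begin{lemma}\label{lem:greedy}
Let $\Gamma>0$, and let $f_j:[0,\infty)\to[0,1]$, $j\in J$, be nondecreasing functions. Suppose that
\begin{equation}\label{eq:rate}
\sum_{j\in R}f_j(t)\le\Gamma\, d(R)\,t\qquad\text{for all nonempty }R\subseteq J\text{ and all }t\ge0.
\end{equation}
Then $\OPT\le4\Gamma\sum_{j\in J}\int_0^\infty(1-f_j(t))\,dt$.
\end{lemma}

\begin{proof}
Start with $R_1=J$. As long as $R_k\neq\emptyset$, choose a set $S_k$ that attains $d_k=d(R_k)$, and let $R_{k+1}=R_k\setminus S_k$. Write $n_k=|R_k|$. Schedule $S_1,S_2,\dots$ one after the other, each with minimum makespan. The set $S_k$ takes time $(n_k-n_{k+1})/d_k$, during which at most $n_k$ jobs are unfinished. Hence
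\[
\OPT\le\sum_k\frac{n_k(n_k-n_{k+1})}{d_k}.
\]
Let $U(t)=\sum_{j\in J}(1-f_j(t))$. By~\eqref{eq:rate} for $R_k$, we have $U(t)\ge n_k/2$ whenever $t\le n_k/(2\Gamma d_k)$. The region under the graph of $U$ therefore contains the disjoint rectangles $[0,n_k/(2\Gamma d_k)]\times(n_{k+1}/2,n_k/2]$. Their total area is the sum above divided by $4\Gamma$.
\end{proof}

We now give cuts that enforce~\eqref{eq:rate}. Let $H_k=1+1/2+\dots+1/k$.

\begin{theorem}\label{thm:upper}
Every instance satisfies $\OPT\le4H_m\,LB^{(1)}$, and every instance with at most $k$ distinct processing times satisfies $\OPT\le4k\,LB^{(1)}$. Moreover, for all positive integers $r$, $L$ and $\lambda$,
\begin{equation}\label{eq:upper}
\gamma(m,r)\le4\left(L\Bigl(1+\frac\lambda r\Bigr)+\frac m{\lambda^L}\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $x$ be feasible for the relaxation under consideration, and put $f_j(t)=\sum_{s\le t-p_j}x_{js}$. By~\eqref{F:ass}, the value of $x$ equals $\sum_j\int_0^\infty(1-f_j(t))\,dt$. It suffices to verify~\eqref{eq:rate} for integers $t\le T$. Fix $R$ and $t$, and write $d=d(R)$. We will use that $p_jf_j(t)\le\sum_{u<t}y_{ju}$.

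Let $S\subseteq R$ be a set of at most $m$ pairwise compatible jobs. Its $i$ shortest jobs can be started together, so the $i$th smallest processing time in $S$ is at least $i/d$. Therefore
\begin{equation}\label{eq:harmonic}
\sum_{j\in S}\frac1{p_j}\le H_m\,d.
\end{equation}
It follows that $\sum_{j\in R}y_{ju}/p_j\le H_md$ is a $1$-period cut for each period $u$. Summing over $u<t$ gives~\eqref{eq:rate} with $\Gamma=H_m$. Similarly, the jobs of $S$ with any one processing time contribute at most $d$ to the left-hand side of~\eqref{eq:harmonic}. With $k$ distinct processing times, we can thus take $\Gamma=k$.

We turn to~\eqref{eq:upper}. Let $\delta_0$ be the smallest processing time in $R$, so that $d\ge1/\delta_0$. By~\eqref{F:cap}, the jobs of $R$ with $p_j\ge\lambda^L\delta_0$ contribute at most $mt/(\lambda^L\delta_0)\le(m/\lambda^L)\,dt$ to $\sum_{j\in R}f_j(t)$. The other jobs of $R$ fall into $L$ classes of the form
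\[
R'=\{j\in R:\ \delta\le p_j<\lambda\delta\},\qquad \delta=\lambda^i\delta_0,\quad 0\le i<L.
\]
Fix a class and an integer $u$ with $0\le u<t$. In a schedule, the jobs of $R'$ that start in $[u,u+r\delta)$ and end by time $t$ are processed within an interval of length $\min\{(r+\lambda)\delta,\,t-u\}$. Hence the inequality
\begin{equation}\label{eq:cut}
\sum_{j\in R'}\ \sum_{\substack{u\le s<u+r\delta\\ s+p_j\le t}}x_{js}\ \le\ \Bigl(1+\frac\lambda r\Bigr)\,d\,\min\{r\delta,\,t-u\}
\end{equation}
is valid. Since $p_j\ge\delta$, each of its variables is active in one of the periods $u+\delta-1,\,u+2\delta-1,\dots,u+r\delta-1$. So~\eqref{eq:cut} is an $r$-period cut. Summing it over the multiples $u$ of $r\delta$ below $t$ gives $\sum_{j\in R'}f_j(t)\le(1+\lambda/r)\,dt$. Adding up the classes, we obtain~\eqref{eq:rate} with $\Gamma=L(1+\lambda/r)+m/\lambda^L$.
\end{proof}

\section{Instances with a large integrality gap}\label{sec:lower}

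This section proves the following theorem. It is essential for Section~\ref{sec:tight} that the constant $W$ depends on $\varepsilon$ alone.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1]$ there is an integer $W$ with the following property. Let $r$ and $L$ be positive integers, and let $\beta>r$ be a real number, which is an integer if $r\ge2$. Define $\ell_0=1$ and $\ell_{i+1}=\lceil\beta\ell_i\rceil$, and let
\[
m\ge W(\ell_0+\dots+\ell_{L-1}).
\]
Then there are a constant $c>0$ and instances with $m$ machines, processing times in $\{\ell_0,\dots,\ell_{L-1}\}$ and arbitrarily large $n$, on which every branch-and-cut tree with $(r,cn)$-local cuts and at most $2^{cn}$ leaves has bound at most
\[
\frac{\OPT}{(4-\varepsilon)(1-r/\beta)L}.
\]
In particular, $\gamma(m,r)\ge(4-\varepsilon)(1-r/\beta)L$.
\end{theorem}

Choose an integer $K\ge2$ so large that, with $\eta=1/(8K)$,
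\begin{equation}\label{eq:K}
\frac{4H_K-18}{(1+6\eta)H_K}>4-\varepsilon,
\end{equation}
and set
\[
D=4\eta^{-3},\qquad W=(K!)^2D\eta^{-3}.
\]
These numbers depend only on $\varepsilon$. Let $\theta=1-r/\beta$, and let $\Lambda$ be the least common multiple of $\ell_0,\dots,\ell_{L-1}$. The size of the instance is governed by an integer $Z$, which is a sufficiently large multiple of $r^{L-1}\Lambda/\eta$. In this section, asymptotic notation refers to $Z\to\infty$ with all other parameters fixed.

\subsection{Construction of the instances}
We first describe a \emph{component of width $w$}, where $w\ge D\eta^{-3}$ is an integer. Let $N=wZ$. For each \emph{level} $i=0,\dots,L-1$, we create $N$ jobs with processing time $\ell_i$.

A \emph{block} is a complete $r$-ary tree whose root has level $L-1$ and whose leaves have level $0$. For $r=1$ it is a path. Each node of level $i$ has $w\ell_i$ \emph{slots} (see Figure~\ref{fig:block}). We take $DZ/r^{L-1}$ blocks. In total, level $i$ then has $DZ/r^i$ nodes and $ND_i$ slots, where
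\[
D_i=D\ell_i/r^i\ge D.
\]
Every slot will be filled with a job of its level, and some jobs will then be deleted, leaving their slots empty. Two remaining jobs are compatible if and only if they lie in the same node of some block, or in two nodes of some block of which one is an ancestor of the other.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8,every node/.style={font=\small}]
\node[draw,fill=gray!30] (a) at (2.25,2) {$16w$};
\node[draw,fill=gray!30] (b1) at (0.75,1) {$4w$};
\node[draw,fill=gray!30] (b2) at (3.75,1) {$4w$};
\node[draw,fill=gray!30] (c1) at (0,0) {$w$};
\node[draw] (c2) at (1.5,0) {$w$};
\node[draw] (c3) at (3,0) {$w$};
\node[draw,fill=gray!30] (c4) at (4.5,0) {$w$};
\draw (a)--(b1) (a)--(b2) (b1)--(c1) (b1)--(c2) (b2)--(c3) (b2)--(c4);
\node at (2.25,-1.1) {(a)};
\begin{scope}[xshift=6.5cm,x=0.5cm]
\fill[gray!30] (0,1.7) rectangle (16,2.3);
\fill[gray!30] (0,0.7) rectangle (4,1.3);
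\fill[gray!30] (8,0.7) rectangle (12,1.3);
\fill[gray!30] (2,-0.3) rectangle (3,0.3);
\fill[gray!30] (9,-0.3) rectangle (10,0.3);
\draw (0,1.7) rectangle (16,2.3);
\foreach \u in {0,4,8,12} \draw (\u,0.7) rectangle ++(4,0.6);
\foreach \u in {0,...,15} \draw (\u,-0.3) rectangle ++(1,0.6);
\node at (2.5,-0.65) {$t_1$};
\node at (9.5,-0.65) {$t_2$};
\node at (8,-1.1) {(b)};
\end{scope}
\end{tikzpicture}
\caption{(a) A block for $r=2$, $\beta=4$ and $L=3$, with the number of slots of each node. (b) The shaded nodes keep all three levels busy in two prescribed periods $t_1$ and $t_2$. The block is too small to do so in all $16$ periods.}\label{fig:block}
\end{figure}

The following lemma uses the classical method of deleting short cycles from a random structure~\cite{Erd}. It also uses the bounded differences inequality~\cite{McD}: a function of $S$ independent random variables that changes by at most $1$ when one variable changes exceeds its mean by $a>0$ with probability at most $\exp(-2a^2/S)$.

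\begin{lemma}\label{lem:random}
The slots can be filled, and jobs deleted, so that the following hold.
\begin{itemize}
\item[(a)] At least $(1-\eta)LN$ jobs remain.
\item[(b)] Every remaining job of level $i$ occupies between $(1-\eta)D_i$ and $(1+\eta)D_i$ slots.
\item[(c)] No job occupies two slots of one block, two jobs have at most one block in common, and every set of pairwise compatible jobs lies in one block.
\item[(d)] Any set of nodes of one level, with $S$ slots in total, contains at most $N(1-e^{-S/N}+\eta)$ distinct jobs.
\end{itemize}
\end{lemma}

\begin{proof}
Fill each slot independently with a uniformly random job of its level. The number of slots of a job of level $i$ has mean $D_i$ and variance at most $D_i$. By Chebyshev's inequality, it violates~(b) with probability at most $1/(\eta^2D)=\eta/4$.

Consider the bipartite multigraph between jobs and blocks that has one edge for each slot. A cycle of length $2a$ is specified by $a$ blocks and two slots in each, and it requires $a$ disjoint pairs of slots to receive equal jobs. There are $O(Z^a)$ choices, each of probability at most $N^{-a}$. So the expected number of cycles of length $2$, $4$ or $6$ is $O(1)$. Delete the jobs on these cycles and the jobs that violate~(b). By Markov's inequality, (a) holds with probability at least $3/4-o(1)$.

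The first two claims of~(c) express the absence of cycles of length $2$ and $4$. For the third, a single job lies in a block by~(b). If two compatible jobs lie in a block $B$, then any job compatible with both of them also lies in $B$, since otherwise there would be a cycle of length $4$ or $6$.

It suffices to prove~(d) before the deletions. If $S\ge N/\eta$, the claimed bound is at least $N$. Otherwise, the expected number of distinct jobs is $N(1-(1-1/N)^S)=N(1-e^{-S/N})+O(1)$. By the bounded differences inequality, a fixed set of nodes then violates~(d) with probability at most $\exp(-\eta^3N)$. There are at most $L\,2^{DZ}\le L\,2^{\eta^3N}$ sets to consider, so~(d) holds with probability $1-o(1)$.
\end{proof}

The instance consists of $K$ components that satisfy Lemma~\ref{lem:random}. Component $h$ has width $w_h=W/h^2$, for $h=1,\dots,K$, and jobs of different components are in conflict. Note that
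\begin{equation}\label{eq:size}
(1-\eta)LWZ\le n\le2LWZ\qquad\text{and}\qquad n\le T\le\Lambda n.
\end{equation}

\subsection{The optimal total completion time}
We first bound the rate at which a schedule can complete the jobs of one component.

\begin{lemma}\label{lem:through}
Let $t\ge0$ be an integer, and consider a component of width $w$, with $N=wZ$. If a schedule processes jobs of this component in $\tau$ of the periods $0,\dots,t-1$, then it completes at most
\[
\tau+LN\bigl(1-e^{-\tau/(\theta LZ)}+\eta\bigr)
\]
of them by time $t$.
\end{lemma}

\begin{proof}
Keep only the jobs of the component that are completed by time $t$. Call a period \emph{busy} if one of them is processed in it, so at most $\tau$ periods are busy. Job $j$ \emph{crosses} an integer $u$ if $s_j<u<C_j$, and $u$ is a \emph{breakpoint} if at most one job crosses it. If a job crosses a breakpoint $u$, then period $u$ is busy. Hence at most $\tau$ jobs cross a breakpoint. Each of the other jobs, which we call \emph{inner}, is processed between two consecutive breakpoints.

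Let $u<u'$ be consecutive breakpoints with an inner job between them. Any two consecutive periods of $[u,u')$ have at least two jobs in common. In particular, all periods of $[u,u')$ are busy. By Lemma~\ref{lem:random}(c), the jobs of each period lie in one block, and this block is the same for consecutive periods. So all jobs processed in $[u,u')$ lie in one block $B$.

Among the nodes of $B$ that contain an inner job of $[u,u')$, call a node \emph{maximal} if none of its proper ancestors contains such a job. Jobs in two different maximal nodes are in conflict, because they have no block other than $B$ in common. Choosing one inner job of $[u,u')$ in each maximal node, we see that the lengths $\ell_i$ of the maximal nodes add up to at most $u'-u$. Since $\ell_{i-g}\le\beta^{-g}\ell_i$, a node of level $i$ and its descendants have at most
\[
\sum_{g=0}^{i}r^g\,w\,\ell_{i-g}\le w\ell_i\sum_{g\ge0}(r/\beta)^g=\frac{w\ell_i}\theta
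\]
slots. Thus the inner jobs of $[u,u')$ lie in a set of nodes with at most $w(u'-u)/\theta$ slots.

Taking the union over all these intervals, we cover the inner jobs by a set of nodes with at most $w\tau/\theta$ slots. Let $S_i$ be the number of these slots on level $i$. By Lemma~\ref{lem:random}(d) and concavity, the number of inner jobs is at most
\[
\sum_{i=0}^{L-1}N\bigl(1-e^{-S_i/N}+\eta\bigr)\le LN\bigl(1-e^{-w\tau/(\theta LN)}+\eta\bigr).\qedhere
\]
\end{proof}

It remains to account for the division of the time among the components.

\begin{lemma}\label{lem:opt}
The instance satisfies $\OPT\ge\theta L^2WZ^2\,(4H_K-18)$.
\end{lemma}

\begin{proof}
Fix a schedule, and let $U(t)$ be the number of jobs that are unfinished at time $t$. Write $t=\theta LZu$, and let $\theta LZu_h$ be the number of periods before time $\lfloor t\rfloor$ in which component $h$ is processed. Different components are in conflict, so $\sum_hu_h\le u$. Lemmas~\ref{lem:random}(a) and~\ref{lem:through}, together with $\sum_hh^{-2}\le2$, give
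\begin{equation}\label{eq:U}
U(t)\ge LWZ\left(\sum_{h=1}^K\frac{e^{-u_h}}{h^2}-4\eta-\frac uW\right).
\end{equation}

Suppose that $2k-2\le u\le2k$ for an integer $k$ with $1\le k\le K$. The minimum of $e^{-v}/h^2+v/k^2$ over $v\ge0$ is $(1+2\ln(k/h))/k^2$ if $h\le k$, and it is $1/h^2$ if $h>k$. Using $\ln(k^k/k!)\ge k-1-\ln k$, we get
\begin{align*}
\sum_{h=1}^K\frac{e^{-u_h}}{h^2}
&\ge\frac{k+2\ln(k^k/k!)}{k^2}+\sum_{h=k+1}^K\frac1{h^2}-\frac u{k^2}\\
&\ge\Bigl(\frac3k-\frac{2+2\ln k}{k^2}\Bigr)+\Bigl(\frac1k-\frac1{k^2}-\frac1K\Bigr)-\frac2k .
\end{align*}
Since $W\ge4K^2$, we also have $4\eta+u/W\le1/K$. Hence~\eqref{eq:U} implies
\[
U(t)\ge LWZ\left(\frac2k-\frac{3+2\ln k}{k^2}-\frac2K\right)
\]
on an interval of length $2\theta LZ$, for each $k=1,\dots,K$. The lemma follows from $\sum_jC_j=\int_0^\infty U(t)\,dt$ and $\sum_{k\ge1}(3+2\ln k)/k^2<7$.
\end{proof}

\subsection{A fractional solution that satisfies all local cuts}
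Divide the time axis into \emph{frames} $[a\Lambda,(a+1)\Lambda)$, where $a=0,1,\dots$. For each level $i$, divide every frame into \emph{cells of level $i$}, which are intervals of length $\ell_i$. Let $F=(1+4\eta)Z/\Lambda$, which is an integer, and let $q=\lfloor2cn\rfloor$. By~\eqref{eq:size}, we can choose $c>0$ independently of $Z$ so that
\begin{equation}\label{eq:q}
rq\le\eta F/2,\qquad 2q\Lambda\le\eta Z,\qquad qT\le\eta Z^2.
\end{equation}

To handle branching, we allow some jobs to be fixed in advance. A \emph{partial schedule} $\sigma$ is a schedule, ending by time $T$, of a subset of the jobs. A frame is \emph{closed} if $\sigma$ processes a job in it. Let $\cS(\sigma)$ be the set of solutions of F1 that extend $\sigma$ and process no other job in a closed frame.

\begin{lemma}\label{lem:frac}
Let $\sigma$ be a partial schedule of at most $q$ jobs. Then $\cS(\sigma)$ is nonempty, and there is a vector $x$ of value at most $(1+6\eta)LWZ^2H_K$ that satisfies every $(r,q)$-local inequality valid for $\cS(\sigma)$.
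\end{lemma}

\begin{proof}
A job meets at most two frames, so at most $2q$ frames are closed. Assign the first $F$ frames that are not closed to component $1$, the next $F$ to component $2$, and so on. By~\eqref{eq:q}, the frames of component $h$ end by time $(hF+2q)\Lambda\le(1+5\eta)hZ$, which is less than $T$.

On the jobs of $\sigma$, let $x$ agree with $\sigma$. For any other job $j$, of level $i$ in component $h$, set
\[
x_{js}=\frac{\ell_i}{F\Lambda}=\frac{\ell_i}{(1+4\eta)Z}
\]
if $[s,s+\ell_i)$ is a cell of level $i$ in a frame of component $h$, and $x_{js}=0$ otherwise. Component $h$ has at most $LWZ/h^2$ jobs. So the value of $x$ is at most
\[
qT+\sum_{h=1}^K\frac{LWZ}{h^2}\,(1+5\eta)hZ\le(1+6\eta)LWZ^2H_K.
\]

Fix $\Pi$ and $Q$ with $|\Pi|\le r$ and $|Q|\le q$. We construct a random schedule $X\in\cS(\sigma)$ such that
\begin{equation}\label{eq:marg}
\mathbb E[X_{js}]=x_{js}\qquad\text{for all variables in }\cV(\Pi,Q).
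\end{equation}
Taking expectations in a valid inequality then proves the lemma. The jobs of $\sigma$ are placed as in $\sigma$, so we may assume that none of them is in $Q$. A job is \emph{ordinary} if it belongs neither to $\sigma$ nor to $Q$.

\smallskip
\emph{Step 1: the jobs of $Q$.} In each component, send the jobs of $Q$ to distinct frames of that component by a uniformly random injection, which exists since $q\le F$. Put each of these jobs in a uniformly random cell of its level in its frame. Then~\eqref{eq:marg} holds for the jobs of $Q$.

\smallskip
\emph{Step 2: the periods of $\Pi$.} In the frames assigned to the components, \emph{mark} every cell that contains a period of $\Pi$. The \emph{parent} of a marked cell of level $i<L-1$ is the cell of level $i+1$ that contains its periods of $\Pi$. This is well defined: if $r\ge2$, then $\ell_i=\beta^i$ and the cells are nested, and if $r=1$, there is at most one such period. The marked cells form a forest with at most $r$ roots, in which every cell has at most $r$ children. If two marked cells overlap in time, then one is an ancestor of the other.

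We map this forest into the blocks, independently of Step~1. Each root is mapped to the root of a uniformly random block of the component that owns its frame, independently of the other roots. Recursively, the children of a cell are mapped to the children of its image by a uniformly random injection. The image of each marked cell is thus a uniformly random node of its level and component. Let $\cE$ be the event that
\begin{itemize}
\item no job of $Q$ was sent to a frame that contains a period of $\Pi$, and
\item the blocks chosen for different roots have no job in common.
\end{itemize}

Consider a marked cell $[s,s+\ell_i)$ and an ordinary job $j$ of the same level and component. Let $A_{js}$ be the event that $j$ lies in the image of this cell. By Lemma~\ref{lem:random}(b) and~(c),
\[
\Pr[A_{js}]\ge\frac{(1-\eta)D_i}{DZ/r^i}=\frac{(1-\eta)\ell_i}Z.
\]
Given $A_{js}$, the first condition of $\cE$ fails with probability at most $qr/F\le\eta/2$. For the second, note that a block shares jobs with $O(1)$ blocks, by Lemma~\ref{lem:random}(b). Of any two roots, at least one has its block chosen independently of $A_{js}$ and of the other root's block, among $DZ/r^{L-1}$ possibilities. So the second condition fails with conditional probability $O(1/Z)$. Altogether,
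\[
\Pr[A_{js}\cap\cE]\ge\frac{(1-\eta)^2\ell_i}Z\ge x_{js}.
\]
When $A_{js}\cap\cE$ occurs, we start job $j$ at time $s$ with probability $x_{js}/\Pr[A_{js}\cap\cE]$, using an independent coin. This happens with overall probability exactly $x_{js}$.

The jobs placed so far form a partial schedule. Indeed, Step~2 places jobs only if $\cE$ occurs, and then it uses no frame of Step~1. No job is placed twice, because different roots use disjoint blocks, different cells of one tree use different nodes, and a job occupies at most one slot of a block. Jobs that overlap in time lie on one path from the root of a block to a leaf. They are therefore compatible, and there are at most $W(\ell_0+\dots+\ell_{L-1})\le m$ of them.

\smallskip
\emph{Step 3: the remaining jobs.} We place the remaining jobs in \emph{spare} frames. These are the frames within $[0,T)$ that are not closed, are not assigned to a component, and contain no period of $\Pi$. Their total length is at least $T-2KZ-O(1)$. We show that this is enough even for all $n$ jobs.

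In each component and each level $i$, take a maximal matching of compatible jobs. No node contains two unmatched jobs. By Lemma~\ref{lem:random}(b), there are thus at most $(DZ/r^i)/((1-\eta)D_i)\le2Z/\ell_i$ unmatched jobs. Over all components and levels, their total length is at most $2KLZ$. Give each matched pair and each unmatched job its own cell, using every frame for one level only. This needs frames of total length at most $T/2+KLZ+O(1)$. By~\eqref{eq:size}, we have $T\ge8KLZ$, so the spare frames suffice.

The result is a schedule $X\in\cS(\sigma)$. An ordinary job is processed in a period of $\Pi$ only if it was placed in Step~2. Hence~\eqref{eq:marg} also holds for the ordinary jobs.
\end{proof}

\subsection{Branch-and-cut trees}
We finish with an adversary argument, in the style of the game of Pudl\'ak and Impagliazzo~\cite{PI}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
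Consider a tree with $(r,cn)$-local cuts and at most $2^{cn}$ leaves. We walk from its root to a leaf, and we maintain a partial schedule $\sigma$ such that $\cS(\sigma)$ is contained in the current subproblem. Initially, $\sigma$ is empty.

Suppose that the current subproblem is divided by a condition on jobs $j$ and $k$, possibly equal. If $\cS(\sigma)$ is contained in one of the two children, we move to that child. Otherwise, we move to a child whose subtree has at most half of the leaves of the current subtree. This child contains a schedule $X\in\cS(\sigma)$. Let $\sigma'$ be obtained from $\sigma$ by fixing $j$ and $k$ as in $X$. Then $\cS(\sigma')\subseteq\cS(\sigma)$, and all schedules of $\cS(\sigma')$ start $j$ and $k$ as $X$ does. So $\cS(\sigma')$ is contained in the chosen child, and we continue with $\sigma'$.

The second case occurs at most $cn$ times, so we reach a leaf with at most $\lfloor2cn\rfloor=q$ jobs in $\sigma$. Every inequality that is valid for this leaf is valid for $\cS(\sigma)$. By Lemma~\ref{lem:frac}, the bound of the leaf is at most $(1+6\eta)LWZ^2H_K$. By Lemma~\ref{lem:opt} and~\eqref{eq:K}, this is less than $\OPT/((4-\varepsilon)\theta L)$. Finally, the tree that consists of the root alone has bound at least $LB^{(r)}$, which gives the claim on $\gamma(m,r)$.
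\end{proof}

\begin{remark}\label{rem:horizon}
A shorter horizon does not help. Let $P=\sum_jp_j$. Add to our instance one machine, and one job of length $P$ that has no conflicts. Every horizon for which F1 is feasible is now at least $P$. The proof goes through if we only consider schedules that start the new job at time $0$ and complete the others by time $P$. The value of $x$ increases by $P=O(Z)$, which the strict inequality~\eqref{eq:K} absorbs, and $\OPT$ does not decrease. The proof of Theorem~\ref{thm:upper} does not depend on the horizon. Hence Theorem~\ref{thm:main} below holds however $T$ is chosen, provided that some optimal schedule ends by time $T$.
\end{remark}

\section{Tight bounds}\label{sec:tight}

We now choose the parameters of Theorems~\ref{thm:upper} and~\ref{thm:lower} so that the two bounds meet. The lower bounds on the gap below are obtained from Theorem~\ref{thm:lower}, so they also apply to the branch-and-cut trees of that theorem.

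\begin{theorem}\label{thm:main}
For all positive integers $m$ and $r$, with absolute implied constants,
\[
\gamma(m,r)=\Theta\left(1+\frac{\log m}{\log(r+1)}\right).
\]
Moreover, the following hold as $m\to\infty$, where $r$ may depend on $m$.
\begin{itemize}
\item[(i)] $\gamma(m,1)=(4+o(1))\ln m$.
\item[(ii)] If $r\to\infty$ and $\ln r=o(\ln m)$, then $\gamma(m,r)=(4+o(1))\ln m/\ln r$.
\item[(iii)] If $k$ is a fixed positive integer, $r^{k-1}=o(m)$ and $m=o(r^k)$, then $\gamma(m,r)\to4k$.
\end{itemize}
\end{theorem}

\begin{proof}
For an integer $\beta\ge2$, the hypothesis on $m$ in Theorem~\ref{thm:lower} holds as soon as $m\ge2W\beta^{L-1}$.

For the first claim, take $\lambda=r+1$ and $L=\max\{1,\lceil\log_{r+1}m\rceil\}$ in~\eqref{eq:upper}. This gives $\gamma(m,r)\le12L+4$. Conversely, if $m\ge2W$, apply Theorem~\ref{thm:lower} with $\varepsilon=1$, $\beta=2r$ and $L=1+\lfloor\log_{2r}(m/(2W))\rfloor$. We obtain $\gamma(m,r)\ge\log_{2r}m-\log_2(2W)$, and this is trivial if $m<2W$. Since $\gamma(m,r)\ge1$ and $2r\le(r+1)^2$, the claim follows.

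(i) Theorem~\ref{thm:upper} gives $\gamma(m,1)\le4H_m$. For the converse, fix $\varepsilon$ and a real number $\beta>1$. By induction, $\ell_i\le1+\beta+\dots+\beta^i$, so we can take $L=\ln m/\ln\beta-O(1)$ in Theorem~\ref{thm:lower}. Therefore
\[
\liminf_{m\to\infty}\frac{\gamma(m,1)}{\ln m}\ge(4-\varepsilon)\,\frac{1-1/\beta}{\ln\beta}.
\]
The right-hand side tends to $4$ as $\varepsilon\to0$ and $\beta\to1$.

(ii) In~\eqref{eq:upper}, take $\lambda=\lceil r/\ln r\rceil$ and $L=\lceil\ln m/\ln\lambda\rceil$. In Theorem~\ref{thm:lower}, fix $\varepsilon$, and take $\beta=r\lceil\ln r\rceil$ and the largest $L$ with $2W\beta^{L-1}\le m$. Both values of $L$ are $(1+o(1))\ln m/\ln r$, while $\lambda/r\to0$ and $r/\beta\to0$. Now let $\varepsilon\to0$.

(iii) In~\eqref{eq:upper}, take $L=k$ and $\lambda=\lceil(rm^{1/k})^{1/2}\rceil$. Since $m=o(r^k)$, both $\lambda/r$ and $m/\lambda^k$ tend to $0$. In Theorem~\ref{thm:lower}, take $L=k$ and $\beta=ar$ for a fixed integer $a\ge2$. Since $r^{k-1}=o(m)$, the hypothesis on $m$ holds for large $m$, and $\gamma(m,r)\ge(4-\varepsilon)(1-1/a)k$. Let $\varepsilon\to0$ and $a\to\infty$.
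\end{proof}

For $r=\lceil m^\alpha\rceil$ with $1/\alpha\notin\mathbb N$, part~(iii) applies with $k=\lceil1/\alpha\rceil$. The next result concerns instances with few processing times, such as those of the NP-hardness proof in~\cite[Theorem~1]{TAB}.

\begin{corollary}\label{cor:k}
Fix $k\ge1$, and let $m\to\infty$ with $r^{k-1}=o(m)$. Over the instances with at most $k$ distinct processing times, the supremum of $\OPT/LB^{(r)}$ tends to $4k$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives $\OPT\le4k\,LB^{(1)}\le4k\,LB^{(r)}$. The instances in the proof of Theorem~\ref{thm:main}(iii) have at most $k$ processing times, and they only require $r^{k-1}=o(m)$.
\end{proof}

With two processing times, for example, the worst-case gap tends to $8$ both for $1$-period cuts and for cuts on $o(m)$ periods.

Another way to bound $\OPT$ from below is to allow preemption. Let $\OPT_{\mathrm{pmtn}}$ be the infimum of the total completion time when jobs may be interrupted at arbitrary real times and resumed on any machine. Without conflicts, it equals $\OPT$ by a theorem of McNaughton~\cite{McN}. With conflicts, the loss is logarithmic.

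\begin{corollary}\label{cor:pmtn}
Over the instances with $m$ machines, the supremum of $\OPT/\OPT_{\mathrm{pmtn}}$ is at most $4H_m$, and it equals $(4+o(1))\ln m$ as $m\to\infty$.
\end{corollary}

\begin{proof}
Given a preemptive schedule, let $f_j(t)=1$ if $C_j\le t$, and $f_j(t)=0$ otherwise. At any moment, the jobs of $R$ in process satisfy~\eqref{eq:harmonic}. Integrating over $[0,t]$ gives~\eqref{eq:rate} with $\Gamma=H_m$, and Lemma~\ref{lem:greedy} yields the upper bound.

For the converse, take the instances of Section~\ref{sec:lower} with $r=1$. A block is then a set of at most $m$ pairwise compatible jobs. Process the components in the order $1,\dots,K$. Within a component, process each of the $DZ$ blocks for $1/((1-\eta)D)$ time units. A job of level $i$ lies in at least $(1-\eta)D\ell_i$ blocks, so it is completed. Component $h$ thus ends by time $hZ/(1-\eta)$, and $\OPT_{\mathrm{pmtn}}\le(1+6\eta)LWZ^2H_K$. By Lemma~\ref{lem:opt} and~\eqref{eq:K}, the ratio is at least $(4-\varepsilon)(1-1/\beta)L$. We conclude as in the proof of Theorem~\ref{thm:main}(i).
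\end{proof}

\section{Conclusion}

We measured how much local cuts can improve the time-indexed formulation of~\cite{TAB}. A complete description of each single period lowers the worst-case gap from $m$ to $(4+o(1))\ln m$, and cuts on $r$ periods lower it to $\Theta(1+\log m/\log(r+1))$. The explicit inequalities of Section~\ref{sec:upper} already attain these guarantees. No other $r$-period cuts improve them asymptotically, and neither does a shorter horizon or a tree of subexponential size that branches on one or two jobs at a time.

These are worst-case statements, and the constant $W$ is very large. They do not predict the gaps on the benchmark instances of~\cite{TAB}, which have at most $12$ machines. They also do not cover cuts that need both many periods and many jobs, lift-and-project hierarchies, or dominance rules that discard feasible schedules. It would be interesting to know how these tools behave on our instances. We also leave open the leading constant of $\gamma(m,r)$ for fixed $r\ge2$, its limit at the steps $m=\Theta(r^k)$, and its exact value for small $m$.

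\end{document}
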